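# FedMRB: Near-Optimal Deterministic Block Uploads under Unequal Bandwidths, for Strongly Convex Federated Learning with Many Clients and Wide Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Block-upload methods let each client send only part of the model in a round. We study which client should send which part, and how often. Client $i$ of $M$ uploads $b_i$ bits per round, and downloads are free. Layer $j$ holds $d_j$ of the $d$ parameters. The loss of client $i$ is $\mu$-strongly convex, with smoothness $\beta_{ij}$ on layer $j$. Let

$$\Lambda=\min\Big\{\max_j\frac1M\sum_i\beta_{ij}\tau_{ij}^2\ :\ \tau_{ij}\ge1,\ \ \sum_j\frac{d_j}{\tau_{ij}}\le b_i\ \text{ for all } i\Big\}.$$

We give a deterministic method, FedMRB, that needs $\max_i d/b_i+\sqrt{\Lambda/\mu}$ rounds up to logarithmic factors. It combines a fixed periodic upload schedule with server momentum on all dyadic time scales. We prove a lower bound, matching up to logarithmic factors, for every deterministic protocol, with arbitrary messages and unlimited local computation. The lower bound requires that $M$ is at least the condition number, that the layers are polynomially wide, and that the target error is polynomially small in $M$. In this regime, adaptive deterministic block selection cannot improve on the periodic schedule by more than logarithmic factors. We also give a randomized variant that can be faster, for which we prove only an upper bound.

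## 1 Introduction

Uploads are often the slowest part of Federated Learning (FL). FedBCGD, proposed by Liu et al. [1], divides the model into blocks and has each client upload one of them together with a small shared block. Its authors suggest giving small blocks to poorly connected clients, so that these clients do not delay training. They close with two questions: how the model should be divided, and how a client's block should be chosen.

An answer must account for three kinds of imbalance. Clients differ in bandwidth. Layers differ in size and curvature. A layer may also be sharply curved for one client and nearly flat for another. A proof of optimality must moreover cover rules that look at the data, such as greedy block choice or Top-$k$ with error feedback.

We answer both questions, up to logarithmic factors, for deterministic protocols on strongly convex problems with many clients and wide layers. Write $N_i=d/b_i$ for the number of rounds in which client $i$ can send one bit per parameter, and let $N_{\max}=\max_iN_i$. Table 1 lists the results.

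**Table 1.** Rounds up to logarithmic factors, for strongly convex client losses. Here $\kappa=\max_{ij}\beta_{ij}/\mu$, and $\Lambda^+\le2\Lambda$ is defined in (4).

| Method | Randomized | Rounds |
|---|---|---|
| Accelerated gradient descent [2] | No | $N_{\max}\sqrt\kappa$ |
| ADIANA, sparsified to fit the slowest link [3, 4] | Yes | $N_{\max}+(1+N_{\max}/\sqrt M)\sqrt\kappa$ |
| **FedMRB** (Theorem 1) | No | $N_{\max}+\sqrt{\Lambda/\mu}$ |
| **FedMRB+** (Theorem 2) | Yes | $N_{\max}+\sqrt{\Lambda^+/\mu}$ |
| **Lower bound** (Theorem 3: $M\ge\kappa$, wide layers, small error) | No | $N_{\max}+\sqrt{\Lambda/\mu}$ |

**Motivation and contributions.**

**• A multi-rate accelerated method.** Federated Multi-Rate Block descent (FedMRB) gives every client–layer pair its own refresh period. It is a single-loop method with restarts, and it loses only a factor linear in the number of time scales.

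**• A lower bound for arbitrary deterministic messages.** Under the conditions in Table 1, we show that $\Lambda$ governs every deterministic protocol. We make no linear-span assumption and do not prescribe a compressor.

**• Rules for block division.** If smoothness depends only on the layer, each layer should be refreshed at a frequency proportional to the square root of its smoothness. Slow clients then enter the condition-number term through the root mean square of the $N_i$. A shared block appears when a layer's optimal period reaches one round.

## 2 Related Work

**• Block uploads and unequal bandwidths.** Layer-dependent synchronization frequencies appear in [5, 6], and resource-dependent partial training in [7, 8]. Shadowheart SGD [9] has optimal time complexity under unequal communication speeds, for unbiased compressors and workers that sample a common objective. Safaryan et al. [10] adapt random sparsifiers to smoothness matrices. Richtárik et al. [11] show that Top-$k$ with error feedback beats gradient descent when features are rare. We know of no earlier matching bounds for general bandwidths and client–layer smoothness constants.

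**• Acceleration with several rates.** Accelerated gradient sliding [12] separates the costs of two summands, and [13] extends sliding recursively to a fixed number of terms. The method of [14] separates the costs of two variable blocks. We treat any number of summands and blocks together, including the delay of transmission. Our analysis absorbs prediction errors by co-coercivity, as in gradient extrapolation [15]. Square-root frequencies are known from randomized coordinate descent [16]. FedMRB+ compresses gradient differences, as DIANA [17] does.

**• Communication lower bounds.** Bounds for arbitrary messages go back to Tsitsiklis and Luo [18]. Those in [18, 19] do not capture the square root of the condition number. The bounds in [4, 20, 21] capture iteration counts, but restrict the algorithm and use random sparsifiers. Woodworth and Srebro [22] separate deterministic from randomized finite-sum methods in an oracle model. Our proof uses three existing ideas: Nesterov's chain [2], the density-restoring technique of lifting theorems [23], and the Rosenblatt transform [24]. The new step correlates the inputs of all clients along a fresh direction while preserving every message already sent.

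## 3 Multi-Rate Block Uploads for FL

We minimize

$$f(x)=\frac1M\sum_{i=1}^Mf_i(x),\qquad x=(x_{(1)},\dots,x_{(J)})\in\mathbb R^d,\quad x_{(j)}\in\mathbb R^{d_j}.$$

Each $f_i$ is nonnegative, $\mu$-strongly convex and layer-wise smooth, with $f_i(0)\le F$. Appendix A states the assumptions formally. Put

$$\beta=\max_{ij}\beta_{ij},\qquad \bar\beta=\max_j\frac1M\sum_i\beta_{ij},\qquad d_{\min}=\min_jd_j,\qquad K=3+\lfloor\log_2N_{\max}\rfloor .$$

Periods $(\tau_{ij})$ are *feasible* if $\tau_{ij}\ge1$ and $\sum_jd_j/\tau_{ij}\le b_i$ for every $i$. The *schedule program* is the convex program

$$\Lambda=\min_{\tau\text{ feasible}}\ \max_j\frac1M\sum_i\beta_{ij}\tau_{ij}^2.\tag{1}$$

### 3.1 The FedMRB Algorithm

We describe the method in *steps*. In one step client $i$ sends $b_i$ numbers of $w$ bits each, which takes $w$ rounds.

**Schedule.** Let $\tau$ solve (1). Let $n_{ij}$ be the least power of two that is at least $2\min(\tau_{ij},N_i)$. Then $n_{ij}$ belongs to $\mathcal L=\{1,2,4,\dots,2^{K-1}\}$, and $\sum_jd_j/n_{ij}\le b_i$.

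The $m$-th *window* of length $n$ is the set of steps in $(mn,(m+1)n]$. Client $i$ can send $d_j$ numbers in every window of length $n_{ij}$, simultaneously for all $j$. To see this, allocate the layers in order of increasing period. The windows are nested, so enough capacity always remains. The coordinates sent in one step form the client's block for that step.

**Prediction.** For a sequence $(g^t)$ and a length $n$, let $\bar g_m$ be its mean over window $m$. Define

$$(\mathsf P_ng)^t=3\bar g_{m-2}-2\bar g_{m-3}\qquad\text{for $t$ in window }m.\tag{2}$$

The mean $\bar g_{m-2}$ is uploaded during window $m-1$, so the server has it in time.

**Momentum.** The server replaces the usual one-step difference by

$$(\partial x)^t=\sum_{n\in\mathcal L}\frac{x^t-x^{t-n}}n .$$

Lag $n$ damps the oscillations caused by information that is $n$ steps old. The parameters are

$$\Gamma=\max_j\frac1M\sum_i\beta_{ij}n_{ij}^2\le16\Lambda,\qquad\alpha=24\sqrt{\Gamma/\mu},\qquad\lambda=\mu\alpha.\tag{3}$$

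Let $T$ be the least multiple of $2^{K-1}$ that is at least $4K\alpha$.

> **Algorithm 1: one epoch of FedMRB, starting from $x^0$.**
>
> 1. Each client uploads $\nabla f_i(x^0)$. For $t\le0$, set $x^t=z^t=x^0$ and $g_{ij}^t=\nabla_{(j)}f_i(x^0)$.
> 2. For $t=1,\dots,T$:
>    - **Server:** form $G^t_{(j)}=\frac1M\sum_i(\mathsf P_{n_{ij}}g_{ij})^t$. Solve $\lambda(\partial x)^t=-G^t$ for $x^t$. Solve $\alpha(\partial z)^t=x^t-z^t$ for $z^t$. Broadcast $z^t$.
>    - **Client $i$:** compute $g^t_{ij}=\nabla_{(j)}f_i(z^t)$ for all $j$. Upload the scheduled entries of the previous windows' means.
> 3. Return $\frac1T\sum_{t=1}^Tz^t$.

Both server equations have explicit solutions, since their coefficients are scalars. The first epoch starts at $0$, and each later epoch starts at the preceding output. Uploaded numbers are rounded to a grid specified in Appendix C.

### 3.2 The FedMRB+ Algorithm

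FedMRB+ uses the periodic uploads as control variates. It derives $n_{ij}$ as above, but from the feasible periods

$$\tau_{ij}=\max\Big\{1,\ \frac{\sum_{j'}d_{j'}\sqrt{\beta_{ij'}}}{b_i\sqrt{\beta_{ij}}}\Big\}.$$

In step $t-1$, the server draws a set of at most $b_i$ coordinates for each client, independently across clients and steps. Each coordinate of layer $j$ is included with probability $1/n_{ij}$. Systematic sampling achieves this, because the probabilities sum to at most $b_i$.

The client also uploads the selected entries of $(\mathsf P_1g_{ij}-\mathsf P_{n_{ij}}g_{ij})^t$. The server multiplies them by $n_{ij}/M$ and adds them to $G^t$. A step now takes $2w$ rounds. In (3) we use $\Gamma=\bar\beta+\max_{ij}\beta_{ij}n_{ij}^2/M$, which is at most $17\Lambda^+$ for

$$\Lambda^+=\bar\beta+\frac1M\max_i\Big(\frac1{b_i}\sum_jd_j\sqrt{\beta_{ij}}\Big)^2.\tag{4}$$

An optimizer of (1) satisfies $1\le\tau_{ij}\le\sqrt{M\Lambda/\beta_{ij}}$. Hence each term of (4) is at most $\Lambda$.

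## 4 Theoretical Guarantees

All three theorems use Assumptions 1 and 2. The constants $c,C>0$ are universal. The proofs are in the Appendix.

### 4.1 Theoretical Results of FedMRB and FedMRB+

**Theorem 1 (FedMRB).** Let $0<\epsilon\le F/2$. With word length $w=O(\log(dM\kappa F/\epsilon))$, FedMRB returns $\hat x$ with $f(\hat x)-f^\star\le\epsilon$ after

$$R=O\Big(w\big(N_{\max}+K\sqrt{\Lambda/\mu}\big)\log\frac F\epsilon\Big)\ \text{ rounds.}$$

**Theorem 2 (FedMRB+).** FedMRB+ satisfies the same guarantee with $\Lambda^+$ in place of $\Lambda$, with probability at least $3/4$.

These two theorems hold for every number of clients and all layer sizes.

### 4.2 A Lower Bound for All Deterministic Protocols

**Theorem 3.** Suppose that

$$M\ge\kappa,\qquad d_{\min}\ge\Big(\kappa\,\frac d{d_{\min}}\ln 2M\Big)^C,\qquad\epsilon\le\frac{cF}{M^2}.$$

Every deterministic protocol that guarantees $f(\hat x)-f^\star\le\epsilon$ needs

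$$R\ge c\Big(N_{\max}+K^{-3/2}\sqrt{\Lambda/\mu}\Big)\ \text{ rounds.}$$

This holds even if all losses are quadratic.

The theorem covers any amount of local training and any deterministic rule for repartitioning the model or compressing messages. Some condition on $M$ is necessary, since a single client could simply upload its minimizer. Determinism is also necessary: for $M\ge\kappa$, Theorem 2 gives $\tilde O(N_{\max}+\sqrt{\bar\beta/\mu})$ rounds.

## 5 Consequences for Block Division

In this section, optimality refers to deterministic protocols under the conditions of Theorem 3, up to logarithmic factors.

**The general rule.** Let $\nu$ be an optimal dual probability vector for the maximum over $j$ in (1). If its entries are positive, the optimality conditions give

$$\tau_{ij}=\max\Big\{1,\ \theta_i\Big(\frac{d_j}{\nu_j\beta_{ij}}\Big)^{1/3}\Big\},$$

where $\theta_i$ is set by the bandwidth of client $i$. A layer with $\tau_{ij}=1$ for all $i$ is sent continually by everyone. This is the role of the shared block in [1].

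**Corollary 1.** Suppose $\beta_{ij}=\beta_j$, and let $N_{\rm rms}=(\frac1M\sum_iN_i^2)^{1/2}$. Then, within a factor of two,

$$\sqrt\Lambda\ \asymp\ \sqrt\beta+N_{\rm rms}\sum_j\frac{d_j}d\sqrt{\beta_j}.$$

*Proof.* Put $B=\sum_jd_j\sqrt{\beta_j}$. The periods of Section 3.2 give $\Lambda\le\beta+N_{\rm rms}^2B^2/d^2$. Conversely, $\Lambda\ge\beta$. For $\nu_j=d_j\sqrt{\beta_j}/B$, feasibility says $\sum_j\nu_j/(\sqrt{\beta_j}\tau_{ij})\le b_i/B$. Jensen's inequality then gives $\sum_j\nu_j\beta_j\tau_{ij}^2\ge B^2/b_i^2$. Average over $i$. ∎

**Slow clients.** Let all $\beta_{ij}$ be equal. Suppose a fraction $p>0$ of the clients have $N_i=N$ and the others have $N_i=1$. The optimal round count is $N+(1+N\sqrt p)\sqrt\kappa$. Smaller blocks therefore multiply the slow clients' term $N\sqrt\kappa$ by $\sqrt p$, and nothing better is possible.

At $p=1$ the count is $N\sqrt\kappa$, so deterministic block uploads save no communication. Without further structure, a factor $1/N$ such as the one sought in [1] has to come from randomization.

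**Client-specific layers.** Take $J$ equal layers, $J$ equal groups of clients, and $b_i=d/J$. Suppose group $j$ has smoothness $\beta$ on layer $j$ and $2\mu$ elsewhere. Period $2$ on a client's own layer and $2J$ on the others gives $\Lambda\le4\beta/J+8\mu J^2$. FedMRB then needs $\tilde O(J+\sqrt{\kappa/J})$ rounds. Here a deterministic assignment of groups to blocks does save communication.

## 6 Conclusion

For strongly convex FL with many clients, wide layers and small target error, program (1) determines the deterministic round complexity up to logarithmic factors. Its solution also gives a periodic schedule that attains this complexity.

The algorithms use exact gradients and known smoothness bounds, and we report no experiments. We have not determined the complexity for $M<\kappa$, proved a matching lower bound for FedMRB+, or treated non-convex losses.

## Appendix A: Basic Assumptions and Notation

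**Assumption 1 (Losses).** The constants $F,\mu>0$ and $\beta_{ij}\ge2\mu$ are known. Each $f_i$ is differentiable and nonnegative, with $f_i(0)\le F$. For all $x,y$,

$$\frac\mu2\|y-x\|^2\le f_i(y)-f_i(x)-\langle\nabla f_i(x),y-x\rangle\le\frac12\sum_j\beta_{ij}\|y_{(j)}-x_{(j)}\|^2 .$$

**Assumption 2 (Protocols).** In each round, client $i$ sends $b_i$ bits, where $b_i\in\{1,\dots,d\}$. In a deterministic protocol, this message is any measurable function of $f_i$ and all messages from earlier rounds. The output is any function of the transcript. A randomized protocol may also use random choices broadcast by the server.

By [2, Theorem 2.1.5], applied after rescaling each layer, Assumption 1 implies

$$\langle\nabla f_i(x),x-y\rangle\ge f_i(x)-f_i(y)+\sum_j\frac{\|\nabla_{(j)}f_i(x)-\nabla_{(j)}f_i(y)\|^2}{2\beta_{ij}}.\tag{5}$$

We write $j(k)$ for the layer containing coordinate $k$, and $\Pi_V$ for the orthogonal projection onto $V$. Matrix norms are operator norms. For a sequence $y$ that is constant for $t\le0$, define

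$$\mathcal E_n(y)=\frac1n\sum_{t=1}^T\|y^t-y^{t-n}\|^2,\qquad\mathcal E(y)=\sum_{n\in\mathcal L}\mathcal E_n(y),\qquad\mathcal E^+(y)=\mathcal E(y)+\sum_{n\in\mathcal L}\frac1n\sum_{T-n<t\le T}\|y^t\|^2 .$$

## Appendix B: Main Lemmas

**Lemma 1 (Prediction error).** Let the sequences $g,y$ be constant for $t\le0$, and let $n\in\mathcal L$. Then

$$\sum_{t=1}^T\langle g^t-(\mathsf P_ng)^t,y^t\rangle\le4n\sqrt{\mathcal E(g)\,\mathcal E^+(y)},\qquad\sum_{t=1}^T\|g^t-(\mathsf P_ng)^t\|^2\le17n\,\mathcal E(g).$$

*Proof.* Both sums split into a part from deviations within windows and a part from window means. By Jensen's inequality, the means over windows of any length $n'\in\mathcal L$ satisfy

$$\sum_{m=0}^{T/n'-1}\|\bar g_m-\bar g_{m-1}\|^2\le\mathcal E_{n'}(g).$$

Merging two adjacent windows of length $n'$, with means $a$ and $a'$, increases the sum of squared deviations by $\frac{n'}2\|a-a'\|^2$. Apply this for all dyadic $n'<n$. The squared deviations within windows of length $n$ then sum to at most $\frac n4\mathcal E(g)$. The same bound holds for $y$. The within-window parts are therefore at most $\frac n4\sqrt{\mathcal E(g)\mathcal E(y)}$ and $\frac n4\mathcal E(g)$.

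For the means, put $a_m=\bar g_m-\bar g_{m-1}$ and $h_m=a_m+2a_{m-1}$. The mean prediction error in window $m$ is

$$a_m+a_{m-1}-2a_{m-2}=h_m-h_{m-1}.$$

Its contribution to the second sum is at most $16n\mathcal E(g)$. Let $L=T/n$, and note that $h_{-1}=0$. Summation by parts bounds its contribution to the first sum:

$$n\langle h_{L-1},\bar y_{L-1}\rangle-n\sum_{m=0}^{L-2}\langle h_m,\bar y_{m+1}-\bar y_m\rangle\le3n\sqrt{\mathcal E(g)\mathcal E^+(y)}.\qquad∎$$

**Lemma 2 (A bottleneck time scale).** There exist an integer $N\in[1,N_{\max}]$, a nonnegative unit vector $\xi\in\mathbb R^d$, and a nonempty set $\mathcal I$ of clients with the following property. Each $i\in\mathcal I$ has a set $S_i\subseteq[d]$ of size $s_i$ and a number $\ell_i>0$ such that

$$s_i\ge\max\{d_{\min},(N-1)b_i\},\qquad\ell_i\le\beta_{i,j(k)}\xi_k^2\ \ (k\in S_i),\qquad\frac{N^2}M\sum_{i\in\mathcal I}s_i\ell_i\ge\frac\Lambda{12K^3}.$$

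*Proof.* By the minimax theorem, some probability vector $\nu$ satisfies $\Lambda\le\frac1M\sum_{ij}\nu_j\beta_{ij}\tau_{ij}^2$ for all feasible $\tau$. Put $\xi_k^2=\nu_{j(k)}/d_{j(k)}$.

For client $i$, list the coordinates layer by layer in decreasing order of $\beta_{i,j(k)}\xi_k^2$. Let $\ell_i(r)$ be the value at rank $r$, with $\ell_i(r)=0$ for $r>d$. Let $r_j$ be the last rank of layer $j$. The periods $\tau_{ij}=K\max(1,r_j/b_i)$ are feasible, because

$$\sum_j\frac{d_j}{\tau_{ij}}\le\frac1K\sum_{r\le d}\min(1,b_i/r)\le\frac{b_i(1+\ln N_i)}K\le b_i .$$

The sum of $r^2$ over the ranks of layer $j$ is at least $d_jr_j^2/3$. Grouping the ranks above $b_i$ into the intervals $(Nb_i,2Nb_i]$ gives

$$\sum_j\nu_j\beta_{ij}\tau_{ij}^2\le K^2\sum_r\ell_i(r)\Big(1+\frac{3r^2}{b_i^2}\Big)\le K^2\Big[4\sum_j\nu_j\beta_{ij}+12\sum_{N=1,2,4,\dots}N^3b_i\,\ell_i(Nb_i)\Big].$$

Average over $i$. Only the at most $K-2$ values $N\le N_{\max}$ contribute, so one of two cases holds.

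- Some $N$ has $\frac1M\sum_iN^3b_i\ell_i(Nb_i)\ge\Lambda/(12K^3)$. Take $\ell_i=\ell_i(Nb_i)$ and $\mathcal I=\{i:\ell_i>0\}$. Let $S_i$ consist of the first $\max(Nb_i,d_{\min})$ coordinates in the list. This is valid because the first $d_{\min}$ listed values are equal.
- Otherwise $\bar\beta\ge\Lambda/(12K^3)$. Let layer $j$ attain $\bar\beta$. Take $N=1$ and $\mathcal I=[M]$, let every $S_i$ be that layer, and redefine $\xi$ to be uniform on it. Put $\ell_i=\beta_{ij}/d_j$. ∎

The next lemma produces two inputs that a protocol cannot distinguish. The first will certify a large optimal value, and the second will have a point of small value.

**Lemma 3 (Two inputs with one transcript).** Let $H\ge1$ be an integer, let $0<\delta\le1/10$, and put $P=\lceil40H\delta^{-4}d/d_{\min}\rceil$. Assume $d_{\min}\ge(P\ln2M)^C$. Fix a unit vector $\xi\in\mathbb R^d$. For each $i\in\mathcal I\subseteq[M]$, fix a set $S_i\subseteq[d]$ of size $s_i\ge d_{\min}$ and a matrix $D_i\in\mathbb R^{d\times s_i}$ with $\|D_i\|\le1$.

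Consider a deterministic protocol with $H$ phases, in which client $i$ holds a matrix $W_i\in\mathbb R^{S_i\times P}$. In each phase, client $i$ sends at most $d$ bits in the first round and at most $s_i$ bits in the other rounds together. Then there are inputs $W^A,W^B$ with the same transcript such that:

**(a)** $\|W_i^A\|,\|W_i^B\|\le2\sqrt{s_i}$ for all $i$.

**(b)** There are $\omega_i\in\{0,1\}^P$, each with $H+1$ ones including the first entry, such that for $i\ne i'$,
$$|\langle D_iW_i^A\omega_i,\,D_{i'}W_{i'}^A\omega_{i'}\rangle|\le60(H+1)^2\delta\sqrt{s_is_{i'}}.$$

**(c)** There is $v\in\mathbb R^d$ with $\sum_k\xi_k^2v_k^2\le CH$ and $\|(W_i^B)^\top v_{S_i}/s_i-e_1\|\le CH\delta$ for all $i$.

*Proof.* We construct the inputs by a random process. "Whp" means with failure probability at most $\exp(-d_{\min}^{1/4})$. We use $O(M^2H)$ such statements, so they all hold together with probability above $3/4$. The client index is dropped when possible.

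**Step 1: the process.** For each client we maintain a density $\phi$ with respect to the standard Gaussian measure $\gamma$ on matrices. Initially $\phi=1$.

To *reveal* a channel $\chi(z\mid W)$ with finitely many outcomes, draw $z$ with probability $p(z)=\int\chi(z\mid W)\phi\,d\gamma$. Then replace $\phi$ by

$$\phi\,\chi(z\mid\cdot)/p(z)\ \le\ \phi/p(z).$$

Every protocol message is revealed in this way. At the end, the inputs are drawn independently from their final densities. Almost surely they produce the revealed transcript.

Each density is a martingale. Hence, given the history at any time, the final $W$ of a single client has the density of that time. In particular $W\sim\gamma$ unconditionally. So whp $\|W\|\le2\sqrt s$, which gives (a), and whp every row of $W$ has norm at most $s^{1/4}$.

For a subspace $V\subseteq\mathbb R^P$, define

$$\phi_V(W)=\int\phi(W\Pi_V+W'\Pi_{V^\perp})\,\gamma(dW'),\qquad I_\phi(V)=\frac1s\ln\phi_V(W).$$

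For $V\subseteq V'$, the ratio $\phi_{V'}/\phi_V$ is the conditional density of $W\Pi_{V'}$ given $W\Pi_V$, relative to the Gaussian one. We use two facts.

**(F1)** Let $\phi$ be the current density. Let a density $\psi$ and subspaces $V\subseteq V'$ be determined by the current history. Then whp $I_\psi(V)\le I_\phi(V')+\delta^2$. This is Markov's inequality, since $\psi_V(W)/\phi_{V'}(W)$ has conditional mean at most one.

**(F2)** Over any fixed set of revelations, $\prod1/p(z)$ has mean at most the product of the numbers of outcomes. Suppose one factor is replaced by $p^0(z)/p(z)$, for a probability vector $p^0$ determined earlier. Then that revelation contributes a factor of at most one. Both claims follow by successive conditioning.

Let $\mathcal N$ consist of a $\frac12$-net of the unit sphere of $\mathbb R^P$, of size at most $5^P$, together with all vectors $e_p$ and $(e_p-e_{p'})/\sqrt2$. Let $\mathcal V$ be the family of subspaces spanned by subsets of $\mathcal N$. Then $|\mathcal V|\le e^{2P^2}$. Ties in maximizations over $\mathcal V$ are broken in a fixed order.

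Start with $p_0=1$, $Q_0=\{0\}$ and $\psi_0=1$. Before phase $t\le H$, perform Steps 2–4 for all clients. After phase $H$, draw $W^A$ from the current densities. Then perform Steps 3–4 once more, with $t=H+1$, and draw $W^B$. The martingale statements apply to either stopping point.

**Step 2: choosing a fresh column.** The client's next message is a known function $z(W)$. Let $p^0$ be its current distribution, and put $\psi^z=\phi\,\mathbf 1[z(\cdot)=z]/p^0(z)$. Write $\psi_t=\psi^{z(W)}$. Without yet revealing the message, reveal

$$Q_t=\arg\max_{V\in\mathcal V}\{I_{\psi_t}(V)-\delta^2\dim V\}.\tag{6}$$

The revelations for one client in one phase, including Steps 2–4, have at most $2^{d+2s}e^{4P^2}\le e^{3d}$ outcomes. As in (F2), whp $\psi_t\le e^{4Hd}$ everywhere. Comparing with $V=\{0\}$ in (6) gives $\dim Q_t\le4H\delta^{-2}d/d_{\min}$.

Since $\sum_p\|\Pi_Qe_p\|^2=\dim Q$, the choice of $P$ leaves an unused index $p_t$ with

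$$\|\Pi_{Q_{t-1}}e_{p_t}\|\le\delta/2,\qquad\|\Pi_{Q_t}e_{p_t}\|\le\delta/2 .$$

On the exceptional event that no such index exists, take any unused index, and use fair coins for this client in all remaining instances of Step 4.

Put $a=(e_{p_{t-1}}-e_{p_t})/\sqrt2$ for $t\le H$, and $a=e_{p_H}$ for $t=H+1$. Write $Q=Q_{t-1}$. Let $\tilde a$ be the normalized projection of $a$ onto $Q^\perp$. Then $\|\tilde a-a\|\le2\delta$.

**Step 3: isolating the direction.** Let $\phi^1$ be the current density. Reveal

$$V=\arg\max\{I_{\phi^1}(V')-2\delta^2\dim V'\ :\ V'\in\mathcal V,\ V'\supseteq Q+\mathbb Ra\},\tag{7}$$

and call the new density $\phi^2$. Abbreviate $I^0=I_{\psi_{t-1}}$, $I^1=I_{\phi^1}$ and $I^2=I_{\phi^2}$. The message that defines $\psi_{t-1}$ has been revealed by now, so (F1) applies to $\psi_{t-1}$.

Apart from that message, the revelations from the previous Step 2 onward have at most $2^{2s}e^{8P^2}\le e^{3s/2}$ outcomes. So (F2) gives, whp, the pointwise bounds

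$$\phi^1,\phi^2\le e^{2s}\psi_{t-1},\qquad\phi^2\le e^{\delta^2s}\phi^1.\tag{8}$$

Let $m=\dim V-\dim Q$. By (F1), (7), (8) and (6),

$$I^0(Q)-\delta^2+2\delta^2(m-1)\le I^1(V)\le I^0(V)+2\le I^0(Q)+\delta^2m+2 .$$

Thus $\delta^2m\le3$ and $I^2(V)\le I^0(Q)+5$. Put $Y=V\cap\tilde a^\perp$, which contains $Q$. By (F1), whp

$$I^2(V)-I^2(Y)\le6.\tag{9}$$

Also, (8), (7) and (F1) give, whp and for every $\theta\in\mathcal N$,

$$I^2(V+\mathbb R\theta)\le I^1(V)+3\delta^2\le I^2(V)+4\delta^2.\tag{10}$$

We record a consequence of (10). Let $X$ be a random matrix with $s$ rows and at most $P$ columns. Suppose $X$ is conditionally independent of $W$, given the history through Step 3 and $W\Pi_V$. Then whp

$$\|X^\top W\Pi_{V^\perp}\|\le10\delta\sqrt s\,\|X\|.\tag{11}$$

To prove this, fix $\theta\in\mathcal N\setminus V$, and let $\hat\theta$ be its normalized projection onto $V^\perp$. The projection of a standard Gaussian vector onto the column space of $X$ has norm above $5\delta\sqrt s\ge\sqrt P+4\delta\sqrt s$ with probability at most $e^{-8\delta^2s}$. On the event (10), the relative conditional density of $W\hat\theta$ at its realized value is at most $e^{4\delta^2s}$. So the probability that (10) holds and $W\hat\theta$ has such a large projection is at most $e^{-4\delta^2s}$. A union bound over the net gives (11).

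**Step 4: planting a common sign vector.** Put $g=W\tilde a\in\mathbb R^s$ and $\rho=e^{-9}$. Under $\phi^2$, let $m_k$ be the least conditional median of $g_k$ given $W\Pi_Y$ and $g_1,\dots,g_{k-1}$. Define a channel with output in $\{\pm1\}^s$ by

$$u_k=\begin{cases}\operatorname{sign}(g_k-m_k)&\text{if }\sum_{l<k}|g_l-m_l|<\rho s,\\ \text{an independent fair sign}&\text{otherwise.}\end{cases}$$

The conditional laws have no atoms, so each $u_k$ is fair given $W\Pi_Y$, $g_{<k}$ and $u_{<k}$. The output is therefore uniform and independent of $W\Pi_Y$. The channel depends on $W$ only through $W\Pi_V$.

Once all clients have completed Step 3, draw **one** uniform vector $u^t\in\{\pm1\}^d$. Use its restriction to $S_i$ as the outcome for client $i$. Each client's outcome has the correct distribution, so the martingale property and (F1)–(F2) remain valid.

We claim that whp

$$\|W^\top u^t_S/s-\rho a\|\le13\delta.\tag{12}$$

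Given $W\Pi_Y$, the triangular map $g\mapsto(g_k-m_k)_k$ preserves Lebesgue measure. So the set where $\sum_k|g_k-m_k|<\rho s$ has volume $(2\rho s)^s/s!\le(2e\rho)^s$. On the event (9), the conditional Lebesgue density of $g$ at its realized value is at most $e^{6s}$. Since $e^{6s}(2e\rho)^s\le e^{-s}$, whp the sum reaches $\rho s$.

Let $k^*$ be the last index that uses the first rule. Then

$$\langle g,u\rangle=\sum_{k\le k^*}|g_k-m_k|+\sum_{k\le k^*}u_km_k+\sum_{k>k^*}u_kg_k .$$

Whp all $|g_k|\le s^{1/4}$. The same holds for all $|m_k|$, because the first median above this bound forces $|g_k|$ above it with conditional probability at least $1/2$. The first sum therefore lies in $[\rho s,\rho s+2s^{1/4}]$. By the Azuma–Hoeffding inequality, the other two sums are whp at most $s^{0.9}$ in absolute value.

Since $u$ is independent of $W\Pi_Y$, Hoeffding's inequality gives $\|\Pi_YW^\top u\|\le\sqrt P\,s^{0.9}$ whp. Finally, (11) with $X=u$ gives $\|\Pi_{V^\perp}W^\top u\|\le10\delta s$. The estimates along $\tilde a$, $Y$ and $V^\perp$ together prove (12).

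**Step 5: proof of (c).** Take

$$v=\rho^{-1}\Big(\sqrt2\sum_{t\le H}u^t+u^{H+1}\Big).$$

With these weights the directions in (12) telescope to $e_1$, with total error at most $CH\delta$. The $u^t$ are independent and uniform, so $\mathbb E\sum_k\xi_k^2v_k^2=(2H+1)/\rho^2$. By Markov's inequality, the norm bound in (c) holds with probability at least $1/2$.

**Step 6: proof of (b).** Fix $i\ne i'$ and put $X=D_i^\top D_{i'}W_{i'}/\sqrt{s_{i'}}$. Whp $\|X\|\le2$. Using the indices of client $i$, define

$$\Theta_t=\{\theta\in\mathbb R^P:\theta_{p_0}=\dots=\theta_{p_t}\}.$$

Suppose the process is stopped after planting $t\le H$, and the inputs are drawn from the current densities. We claim that whp

$$\|X^\top W_i\theta\|\le60(t+1)\delta\sqrt{s_i}\qquad\text{for all unit }\theta\in\Theta_t.\tag{13}$$

For $t=0$, this follows from the proof of (11) with $V=\{0\}$. A revelation for a single client does not change the joint law of the earlier history and $(W_i,W_{i'})$. So only the common draw in Step 4 needs attention.

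Compare the laws of $(W_i,W_{i'})$ just before and just after that draw, given the history through Step 3. Before it, the two matrices are independent. After it, they can be generated by drawing $W_i$, then $u^t$ from the channel of client $i$ with fair signs outside $S_i$, and then $W_{i'}$ given $u^t$. This has two consequences.

- The pair $(W_i\Pi_Y,W_{i'})$ has the same law in both cases, because $u^t$ is independent of $W_i\Pi_Y$.
- In both cases $X$ is conditionally independent of $W_i$ given $W_i\Pi_V$, so (11) applies.

A unit $\theta\in\Theta_t$ is orthogonal to $a$, so $|\langle\theta,\tilde a\rangle|\le2\delta$. Under either law, whp and for all such $\theta$,

$$\|X^\top W_i(\theta-\Pi_Y\theta)\|\le(8\delta+20\delta)\sqrt{s_i}.$$

Start from the induction hypothesis on $\Theta_{t-1}\supseteq\Theta_t$. Pass to $\Pi_Y\theta$, transfer the resulting bound to the second law, and pass back to $\theta$. The total loss is at most $56\delta\sqrt{s_i}$, which proves (13).

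Now take $\omega_i=\sum_{t=0}^He_{p_t}\in\Theta_H$, using each client's own indices. Then (13) gives (b). Properties (a)–(c) hold together with positive probability, so the required inputs exist. ∎

## Appendix C: Proof of Theorems 1 and 2

Put $\eta=\sqrt{\epsilon\lambda/8}/T$, and round uploads to multiples of $\eta/(10d^{3/2})$. Since $n_{ij}\le4d$, rounding changes $G^t$ by a vector $e^t$ with $\|e^t\|\le\eta$. We first allow an unbounded range and bound the word length at the end.

Consider one epoch. Write

$$\Delta=f(x^0)-f^\star,\qquad g^t=\nabla f(z^t),\qquad y^t=x^t-x^\star,\qquad\mathcal X_j=\mathcal E^+(y_{(j)}),\qquad\mathcal X=\sum_j\mathcal X_j,$$

and put $\mathcal G=\frac1M\sum_{ij}\mathcal E(g_{ij})/\beta_{ij}$.

**The two server equations.** Use $2\langle y^t-y^{t-n},y^t\rangle=\|y^t\|^2-\|y^{t-n}\|^2+\|y^t-y^{t-n}\|^2$ and telescope. The equation for $x$ gives

$$\sum_t\langle G^t,y^t\rangle=\frac\lambda2\big(K\|y^0\|^2-\mathcal X\big)\le K\alpha\Delta-\frac\lambda2\mathcal X .$$

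By (5), the equation for $z$ gives

$$\sum_t\langle g^t,x^t-z^t\rangle=\alpha\sum_{n\in\mathcal L}\frac1n\sum_t\langle g^t,z^t-z^{t-n}\rangle\ge-K\alpha\Delta+\frac\alpha2\mathcal G .$$

Convexity gives $f(z^t)-f^\star\le\langle g^t,y^t\rangle-\langle g^t,x^t-z^t\rangle$. Therefore

$$\sum_t\big(f(z^t)-f^\star\big)\le2K\alpha\Delta-\frac\lambda2\mathcal X-\frac\alpha2\mathcal G+\sum_t\langle g^t-G^t,y^t\rangle.\tag{14}$$

We bound the contributions to the last sum, using $\alpha\lambda=576\Gamma$.

**Prediction.** For FedMRB, Lemma 1 and Young's inequality bound this contribution by

$$\frac1M\sum_{ij}4n_{ij}\sqrt{\mathcal E(g_{ij})\mathcal X_j}\le\frac\alpha4\mathcal G+\frac{16\Gamma}\alpha\mathcal X\le\frac\alpha4\mathcal G+\frac\lambda4\mathcal X .$$

For FedMRB+, the conditional mean of the unrounded estimate uses $\mathsf P_1$. The same bound holds with every $n_{ij}$ replaced by $1$, because $\bar\beta\le\Gamma$.

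**Rounding.** The lag-one terms of $\mathcal X$ give $\|y^t\|\le\|y^T\|+\sum_{t<t'\le T}\|y^{t'}-y^{t'-1}\|\le\sqrt{T\mathcal X}$. The contribution is at most

$$\eta T^{3/2}\sqrt{\mathcal X}\le\frac\lambda8\mathcal X+\frac{2\eta^2T^3}\lambda=\frac\lambda8\mathcal X+\frac{T\epsilon}4 .$$

**Sampling (FedMRB+ only).** The sampling error $\zeta^t$ has conditional mean zero, so $\mathbb E\langle\zeta^t,y^{t-1}\rangle=0$. Independence across clients and Lemma 1 give

$$\sum_t\mathbb E\|\zeta^t\|^2\le\frac1{M^2}\sum_{ij}n_{ij}\,\mathbb E\sum_t\|(\mathsf P_1g_{ij}-\mathsf P_{n_{ij}}g_{ij})^t\|^2\le\frac{68}{M^2}\sum_{ij}n_{ij}^2\,\mathbb E\,\mathcal E(g_{ij})\le68\Gamma\,\mathbb E\mathcal G .$$

The expected contribution is therefore

$$-\mathbb E\sum_t\langle\zeta^t,y^t-y^{t-1}\rangle\le\frac\lambda8\mathbb E\mathcal X+\frac{136\Gamma}\lambda\mathbb E\mathcal G\le\frac\lambda8\mathbb E\mathcal X+\frac\alpha4\mathbb E\mathcal G .$$

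**Contraction.** Substitute these bounds in (14) and use $T\ge4K\alpha$. We obtain

$$\frac1T\sum_t\big(f(z^t)-f^\star\big)\le\frac\Delta2+\frac\epsilon4,\tag{15}$$

in expectation for FedMRB+. By convexity, the epoch's output satisfies the same bound. The initial gap is at most $F$, so $\lceil\log_2(2F/\epsilon)\rceil$ epochs suffice. Each takes $T+\lceil N_{\max}\rceil=O(N_{\max}+K\sqrt{\Gamma/\mu})$ steps.

**Word length.** For FedMRB, (15) and nonnegativity give $f_i(z^t)\le2MTF$. Hence $\|\nabla f_i(z^t)\|^2\le2\beta f_i(z^t)\le4\beta MTF$. Also $\lambda\ge\mu$, and $T$ is at most polynomial in $d$ and $\kappa$. So the stated word length suffices.

For FedMRB+, run the method with accuracy $\epsilon/8$. By Markov's inequality, the final gap is at most $\epsilon$ with probability at least $7/8$. With probability at least $7/8$, the sum of all gaps $f(z^t)-f^\star$ is at most $8TF$ times the number of epochs. On this event, words of the stated length never overflow. Both events hold with probability at least $3/4$. ∎

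## Appendix D: Proof of Theorem 3

We may assume $\epsilon=cF/M^2$.

**The term $N_{\max}$.** Give a slowest client the loss $\frac\mu2\|x-v\|^2$, where $\|v\|^2\le2F/\mu$. Give all other clients $\frac\mu2\|x\|^2$. The minimizer is $v/M$, so a correct output satisfies $\|M\hat x-v\|\le\frac12\sqrt{2F/\mu}$. By a volume comparison, at least $2^d$ different outputs are needed. The slow client's messages determine the transcript. Hence $R\ge N_{\max}$.

**The hard losses.** Take $N,\xi,\mathcal I,S_i,\ell_i$ from Lemma 2, and put

$$q_i=\frac{s_i\ell_i}8,\qquad\bar q=\frac1M\sum_{i\in\mathcal I}q_i\le\beta,\qquad H=\lceil R/N\rceil+1 .$$

We will show that

$$H\ge c\sqrt{\bar q/\mu}.\tag{16}$$

This is immediate if $H>\sqrt\kappa$, so assume $H\le\sqrt\kappa$. Take $\delta=c/\kappa^2$. The width assumption of the theorem then implies that of Lemma 3.

Choose $\sigma>0$ with $\sigma^2\max_iq_i=2F$. Clients outside $\mathcal I$ receive $\frac\mu2\|x\|^2$. Client $i\in\mathcal I$ receives

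$$f_i(x)=\frac\mu2\|x\|^2+\frac{q_i}2\|A_ix-\sigma e_1\|^2,\qquad A_ix=\frac1{s_i}W_i^\top(x_k/\xi_k)_{k\in S_i}.$$

If $\|W_i\|\le2\sqrt{s_i}$, then

$$q_i\|A_ix\|^2\le\frac12\sum_{k\in S_i}\frac{\ell_ix_k^2}{\xi_k^2}\le\frac12\sum_j\beta_{ij}\|x_{(j)}\|^2 .$$

Since $\beta_{ij}\ge2\mu$, Assumption 1 holds. On all other matrices, let the client behave as if $W_i=0$.

Let $D_i$ multiply coordinate $k\in S_i$ by $\sqrt{\ell_i/\beta}/\xi_k\le1$ and embed the result in $\mathbb R^d$. Then $\sqrt{q_i}A_i^\top=\sqrt{\beta/(8s_i)}\,D_iW_i$.

Divide the protocol into $H-1$ phases of at most $N$ rounds. Append a last phase in which each client reports $\lfloor\min(f_i(\hat x),3MF)/\epsilon\rfloor$. This takes $O(\log M)\le d$ bits. Since $(N-1)b_i\le s_i$, Lemma 3 applies.

We obtain two admissible problems $f^A,f^B$ with the same output $\hat x$ and the same reports. Correctness and nonnegativity give $f_i(\hat x)\le2MF$ in both, so no report is truncated. Consequently

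$$\min f^A\le f^A(\hat x)\le f^B(\hat x)+\epsilon\le\min f^B+2\epsilon.\tag{17}$$

**Problem $B$ has a small minimum.** Evaluate it at the point with coordinates $\sigma\xi_kv_k$. By Lemma 3(c),

$$\min f^B\le C\sigma^2(\mu H+\bar qH^2\delta^2).\tag{18}$$

**Problem $A$ has a large minimum.** Let $Z=\frac1M\sum_{i\in\mathcal I}q_iA_i^\top\omega_i$. Lemma 3(a) bounds the diagonal terms of $\|Z\|^2$, and Lemma 3(b) bounds the others:

$$\|Z\|^2\le\beta\bar q\Big[\frac{H+1}{2M}+8(H+1)^2\delta\Big]\le\mu\bar q(H+1).$$

The second inequality uses $M\ge\kappa$ and the choice of $\delta$. For every real $h$ and every $r\in\mathbb R^P$, we have $\frac12\|r\|^2\ge-h\langle\omega_i,r\rangle-\frac{h^2}2(H+1)$. Apply this with $r=A_ix-\sigma e_1$ to get

$$f^A(x)\ge\frac\mu2\|x\|^2-h\langle Z,x\rangle+h\sigma\bar q-\frac{h^2}2(H+1)\bar q\ge h\sigma\bar q-h^2(H+1)\bar q .$$

Taking $h=\sigma/(2H+2)$ gives

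$$\min f^A\ge\frac{\sigma^2\bar q}{4(H+1)}.\tag{19}$$

**Combining the bounds.** We have $\sigma^2\bar q\ge2F/M$ and $H+1\le2M$. For $c$ small enough, $2\epsilon$ and the second term of (18) together are at most half of the right side of (19). Then (17)–(19) give $\bar q/(8H+8)\le C\mu H$, which proves (16).

Finally, $N\le N_{\max}\le R$. By Lemma 2,

$$3R\ge R+2N\ge NH\ge cN\sqrt{\bar q/\mu}\ge c\sqrt{\frac{\Lambda}{96K^3\mu}} .$$

Together with $R\ge N_{\max}$, this proves the theorem. ∎
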